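# Score Matching in Gaussian Mixtures Is Hard Below the √log m Separation, at Essentially Any Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) on the reverse Fisher divergence converges globally when the teacher is a single Gaussian or a well-separated Gaussian mixture. We ask whether this objective, or any other, can do without separation. Under the randomized Exponential Time Hypothesis, the answer is no. Consider uniform mixtures of $m$ identity-covariance Gaussians with separation $(\log m)^{1/2-\beta}$, for any fixed $\beta>0$. The learner may draw samples, query the teacher's score at arbitrary points and diffusion times with inverse-polynomial noise, and return any polynomial number of weighted components. We prove that no polynomial-time learner can bring the reverse or the forward Fisher divergence below $(\log m)^{1-\beta}$, or the total variation distance below $1-e^{-(\log m)^{1-\beta}}$, although the optimal value is zero. The exponents are sharp: one sample and one score query give reverse Fisher divergence $O(\log m)$ for every teacher, and $o(1)$ at separation $C\sqrt{\log m}$. The proof builds a teacher whose score can be computed everywhere without knowing its means.

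## 1 Introduction

In score matching, a student density $p$ is fitted to a teacher $\bar p$ by comparing $\nabla\log p$ with $\nabla\log\bar p$ (Hyvärinen, 2005). The squared difference can be averaged under either distribution, which gives the *forward* and *reverse Fisher divergences*
$$
\mathcal L_{\rm for}=\mathbb E_{\bar p}\|\nabla\log p-\nabla\log\bar p\|^2,\qquad
\mathcal L_{\rm rev}=\mathbb E_{p}\|\nabla\log p-\nabla\log\bar p\|^2 .
$$
The reverse divergence uses more information, because it evaluates the teacher's score wherever the student places its mass, even far from the data. *Is this information enough to fit every Gaussian mixture efficiently? If not, how small can the loss be made?*

### 1.1 Related work

**Gradient methods for Gaussian mixture models (GMMs).** Shah et al. (2023) and Zhang et al. (2025) analyze GD on the forward divergence. Tyurin (2026) proves global convergence on the reverse divergence for a single Gaussian teacher. For teachers with polylogarithmic separation, he shows that students initialized on a large sphere converge to teacher means, and he leaves small separation open. Zhang et al. (2026) prove a separation lower bound for one algorithm, gradient EM.

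**General algorithms.** At separation $(\log m)^{1/2+\beta}$, the means can be recovered in polynomial time (Liu and Li, 2022). Without separation, an overparameterized GMM can be fitted with quasi-polynomial time and samples (Diakonikolas and Kane, 2020). If the output need not be a GMM, polynomial time suffices for means in a ball of radius $O(\sqrt{\log m})$ (Diakonikolas and Kane, 2025); see also Tuan and Hiep (2026). Sampling from a GMM given its log-density and score also takes polynomial time (Ge et al., 2018).

**Lower bounds.** Regev and Vijayaraghavan (2017) use moment matching to show that polynomially many samples do not identify the means at separation $o(\sqrt{\log m})$. This does not obstruct fitting, since indistinguishable mixtures fit equally well. The computational bounds of Diakonikolas et al. (2017) and Bruna et al. (2021) need highly non-spherical components. Tosh and Dasgupta (2018) prove that maximum likelihood is NP-hard on arbitrary data sets, whereas our teacher lies in the student's class.

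### 1.2 Motivation and contributions

The work of Tyurin (2026) suggests looking for an objective on which GD fits every teacher efficiently. We show that the obstruction lies in the fitting problem itself, whatever the objective.

♠ (**What is easy**). One sample and one score query give $\mathcal L_{\rm rev}=O(\log m)$ for every teacher, and $\mathcal L_{\rm rev}=o(1)$ at separation $C\sqrt{\log m}$ (Theorem 2.1).

♣ (**What is hard**). At separation $(\log m)^{1/2-\beta}$, no efficient algorithm reaches $\mathcal L_{\rm rev}\le(\log m)^{1-\beta}$, or even a constant overlap with the teacher (Theorem 3.1). Thus the best loss that polynomial time can guarantee is $(\log m)^{1\pm o(1)}$.

♦ (**Gradient descent**). The bound covers GD with exact population gradients plus inverse-polynomial noise, at every polynomial width (Corollary 3.2).

♥ (**Proof techniques**). We place zero-knowledge proofs of satisfiability at the teacher's means and surround them with a public shell of means that absorbs distant queries (Section 3.2).

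### 1.3 Preliminaries

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$ and $Z\sim\mathcal N(0,\mathbf I)$. The teacher and the student are
$$
\bar p(x)=\frac1m\sum_{a=1}^m\varphi(x-\bar\mu_a),\qquad p(x)=\sum_{i=1}^n w_i\,\varphi(x-\mu_i).
$$
The learner chooses $n$, the probability vector $w$, and the means. Let $\delta_{\min}=\min_{a\ne b}\|\bar\mu_a-\bar\mu_b\|$. Define the responsibilities $\bar r_a(x)=\varphi(x-\bar\mu_a)/(m\bar p(x))$ and the denoiser $\bar m(x)=\sum_a\bar r_a(x)\bar\mu_a=x+\nabla\log\bar p(x)$. For $t\ge1$, let $\bar p_t$ be the teacher with covariances $t\mathbf I$.

**Oracle.** A *$\tau$-oracle* returns either a fresh sample from $\bar p$ or, for any requested $x\in\mathbb R^d$ and $t\ge1$, the vector
$$
\big(\log\bar p_t(x),\ \nabla\log\bar p_t(x)\big)+\tau\xi,
$$
where $\xi\sim\mathcal N(0,\mathbf I_{d+1})$ is fresh. A learner is a randomized Turing machine that knows $m$ and $d$, calls the oracle adaptively, and reads as many digits as its running time allows.

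**Hypothesis.** We assume the randomized Exponential Time Hypothesis (rETH). By the sparsification lemma (Impagliazzo et al., 2001), it implies that no bounded-error randomized algorithm decides 3SAT with $s$ clauses in time $2^{o(s)}$.

## 2 What One Score Query Achieves

Draw $X\sim\bar p$ and query the score at $X$. Return the single Gaussian with mean $\hat\mu=\bar m(X)+\tau\xi$, where $\xi\in\mathbb R^d$ is the noise in the score.

**Theorem 2.1 (One-step fit).** *Let $m\ge2$ and $d\tau^2\le m^{-3}$. For every teacher, $\mathbb E\,\mathcal L_{\rm rev}\le60\log m+20$. If $\delta_{\min}\ge C\sqrt{\log m}$ for a large absolute constant $C$, then $\mathcal L_{\rm rev}\le4/m^2$ with probability at least $1-2/m$.*

*Proof.* The loss of $\mathcal N(\mu,\mathbf I)$ is $L(\mu)=\mathbb E\|\bar m(\mu+Z)-\mu\|^2$. Put $v_b=\bar\mu_b-\mu$ and $X_b=\langle Z,v_b\rangle-\|v_b\|^2/2$, so that $\bar r_b(\mu+Z)\propto e^{X_b}$. The entropy of $\bar r$ is at most $\log m$, so $\sum_b\bar r_bX_b\ge X_a-\log m$ for every $a$.

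Let $Y=\max_{b:v_b\neq0}\langle Z,v_b/\|v_b\|\rangle^2$. Then $X_b\le Y-\|v_b\|^2/4$, and $\mathbb EY\le4\log(\sqrt2m)$ because $\mathbb Ee^{Y/4}\le\sqrt2m$. Hence
$$
L(\mu)\le\mathbb E\sum_b\bar r_b\|v_b\|^2\le4\,\mathbb E[Y-X_a+\log m]\le20\log m+6+2\|\mu-\bar\mu_a\|^2.
$$
Given that $X$ came from component $a$, we have $\mathbb E\|\hat\mu-\bar\mu_a\|^2=L(\bar\mu_a)+d\tau^2$. Applying the display at $\bar\mu_a$ and then at $\hat\mu$ proves the first claim.

For the second claim, let $\delta_b=\|\bar\mu_b-\bar\mu_a\|$ and $\|\mu-\bar\mu_a\|\le1$. Since $\bar r_b\le(\bar r_b/\bar r_a)^{1/2}$,
$$
\mathbb E\|\bar m(\mu+Z)-\bar\mu_a\|^2\le\sum_{b\ne a}\delta_b^2e^{\delta_b/2-\delta_b^2/8}\le m^{-3}.
$$
With $\mu=\bar\mu_a$, Markov's inequality gives $\|\hat\mu-\bar\mu_a\|\le1/m$ with probability at least $1-2/m$. On this event, $\mu=\hat\mu$ gives $L(\hat\mu)\le2m^{-2}+2m^{-3}$. ∎

## 3 Hardness Below the Separation Threshold

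Just below this separation, no efficient method substantially improves on the $O(\log m)$ bound.

**Theorem 3.1 (Main result).** *Assume rETH. For every $\beta\in(0,1/2)$ and every integer $c\ge1$, there is $\theta>0$ for which no learner has both of the following properties.*

1. *It runs in time $\exp((\log m)^{1+\theta})$ and makes at most $m^c$ calls to an $m^{-c}$-oracle.*
2. *For all large $m$ and every teacher with*
$$
d\le(\log m)^{1+\beta},\qquad\max_a\|\bar\mu_a\|\le\sqrt{\log m},\qquad\delta_{\min}\ge(\log m)^{1/2-\beta},\tag{1}
$$
*it returns, with probability at least $1/2$, a student satisfying at least one of*
$$
\mathcal L_{\rm rev}\le\Gamma,\qquad\mathcal L_{\rm for}\le\Gamma,\qquad{\rm TV}(p,\bar p)\le1-e^{-\Gamma},\tag{2}
$$
*where $\Gamma=(\log m)^{1-\beta}$.*

**Corollary 3.2 (GD).** *Assume rETH and fix $\beta$ and $c$. Take $n\le m^c$ equally weighted components, a step size $\gamma\le m^c$, and an initialization, all generated in polynomial time. Run at most $m^c$ steps of*
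$$
\mu^{j+1}=\mu^j-\gamma\big(\nabla\mathcal L_{\rm rev}(\mu^j)+m^{-c}\xi^j\big),\qquad\xi^j\sim\mathcal N(0,\mathbf I_{nd}),
$$
*declaring failure if a mean leaves the ball of radius $m^c$. For infinitely many $m$, there is a teacher satisfying (1) on which the output satisfies (2) with probability less than $2/3$.*

### 3.1 Discussion

The theorem does not ask for high accuracy. It rules out total variation distance $0.99$. Since $1-{\rm TV}\ge e^{-{\rm KL}}/2$, applying it with $\beta/2$ also rules out KL divergence $\Gamma$ in either direction. The learner is free to use annealing, learned weights, restarts, and distant initializations.

The separation exponent $1/2$ is optimal, by Theorem 2.1 for $\mathcal L_{\rm rev}$ and by Liu and Li (2022) for total variation. Teachers satisfying (1) can be learned in polynomial time with an unrestricted output (Diakonikolas and Kane, 2025). The hard part is therefore representing the teacher as a GMM.

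The result is a conditional, worst-case bound. It does not cover noiseless oracles, and hence noiseless GD, or students whose components are narrower than the teacher's.

### 3.2 Proof technique

**Hiding the means.** We encode a formula by local constraints on $N$ bits. In the satisfiable case, there is a distribution on solutions whose marginals on $k=N^{1-\eta}$ bits can be computed without a solution. We compress it to $m=N^{O(\eta k)}$ separated points with computable moments up to degree $k$, and shrink these points by the factor $N^{-A\eta}$. A Taylor expansion then gives the score on a large ball to accuracy $m^{-\Omega(A)}$.

**Blocking distant queries.** A distant query reveals an extreme mean, which is the mechanism behind the initialization of Tyurin (2026). We add a few known means that dominate the score outside the ball.

**Decoding the student.** A Lipschitz statistic and a Stein identity show that any student satisfying (2) has a mean that certifies satisfiability.

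The encoding is a zero-knowledge PCP (Kilian et al., 1997; Gur et al., 2025), and Broadbent and Grilo (2020) used simulatable marginals for hardness in another setting. Hardness at low accuracy requires $A\eta$ to be small, so $k$ must be almost linear in $N$. The proofs of Gur et al. (2026) have length quadratic in $k$, so we give a construction in Appendix C. It combines routing (Polishchuk and Spielman, 1994), Nullstellensatz certificates (Ben-Sasson and Sudan, 2008), and a multivariate form of secret sharing at a point of high degree (Chen et al., 2008).

## 4 Conclusion

Under rETH, no choice of objective removes the polylogarithmic separation from efficient, noise-tolerant guarantees for identity-covariance students. It remains open whether trained covariances restore polynomial time for all teachers.

## A Table of Notations

| Notation | Description |
|---|---|
| $s$ | Number of clauses, each with three literals |
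| $A$ | $150c$ |
| $D,\ \eta$ | An integer $D$ such that $\eta=14/(D+7)$ satisfies $(12A+5)\eta\le\beta$ |
| $\ell$ | Smallest power of $4$ with $\ell^D\ge3s$, so that $\ell^D=\Theta(s)$ |
| $N,\ k,\ d$ | $\ell^{D+7},\ \ell^{D-7},\ 2N$ |
| $B$ | $N/k=N^\eta=\ell^{14}$ |
| $K$ | $B^{2k}$ |
| $\alpha,\ R$ | $B^{-A}$ and $\sqrt N/B^2$ |

The constants $c,\beta,D$ are fixed, and $s$ is sufficiently large. Then $K\ge\max\{16^k,\binom{d+k}{k}\}$, and $\log K$ is both $o(s)$ and $o(N)$.

## B Generic Lemmas

**Lemma B.1.** *Let $p,p'$ be finite identity-covariance GMMs, where $p'$ has means $\mu_b'$ and responsibilities $r_b'$. For every $\Lambda$-Lipschitz function $h$,*
$$
\Big|\mathbb E_ph-\mathbb E_{x\sim p}\sum_br'_b(x)\,\mathbb Eh(\mu_b'+Z)\Big|\le\Lambda\big(\mathbb E_p\|\nabla\log(p/p')\|^2\big)^{1/2}.
$$

*Proof.* After mollification, we may assume that $h$ is smooth with bounded derivatives. Put $h_b=\mathbb Eh(\mu'_b+Z)$. The standard Ornstein–Uhlenbeck solution of Stein's equation,
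$$
V_b(x)=\int_0^1\mathbb E\nabla h\big(\mu'_b+u(x-\mu'_b)+\sqrt{1-u^2}Z\big)\,du,
$$
satisfies $\|V_b\|\le\Lambda$ and $\langle x-\mu'_b,V_b\rangle-\operatorname{div}V_b=h-h_b$. Hence $V=\sum_br_b'V_b$ satisfies $\|V\|\le\Lambda$ and
$$
-\operatorname{div}(p'V)=p'\Big(h-\sum_br_b'h_b\Big).
$$
Multiplying by $p/p'$ and integrating by parts gives $\mathbb E_p[h-\sum_br'_bh_b]=\mathbb E_p\langle\nabla\log(p/p'),V\rangle$. The Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma follows the topological approach to equal-weight quadrature of Kane (2015).

**Lemma B.2.** *Let $\mathcal D$ be a distribution on $[-1,1]^N$, let $\mathcal U$ be the uniform one, and put $\lambda=(1-4/K)\mathcal D+(4/K)\mathcal U$. There are points $y_1,\dots,y_{K^6}\in[-1,1]^N$ whose empirical moments of degree at most $k$ equal those of $\lambda$.*

*Proof.* Let $\psi(y)=(y^\nu)_{1\le|\nu|\le k}$, which has fewer than $K$ coordinates, and let $v=\mathbb E_\lambda\psi$. Let $L_{\nu'}$, $|\nu'|\le k$, be the product Legendre polynomials, orthonormal under $\mathcal U$. They are bounded by $2^k$ on the cube. By Rodrigues' formula, their coefficients are at most $8^k$ in absolute value.

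Writing $[y^\nu]$ for a coefficient, set $h_\nu=\sum_{\nu'}([y^\nu]L_{\nu'})L_{\nu'}$. Then $|h_\nu|\le K^2$, and $\mathbb E_{\mathcal U}[h_\nu P]=[y^\nu]P$ for every polynomial $P$ of degree at most $k$. For $\nu\ne0$, replace $\mathcal U$ in $\lambda$ by the probability measure $(1\pm K^{-2}h_\nu)\mathcal U$. This shows that the points $v\pm4K^{-3}e_\nu$ lie in the convex hull of $\psi([-1,1]^N)$.

Apply Carathéodory's theorem to these points and to $v$, and interpolate linearly on each orthant around $v$. We obtain at most $2K^2$ points $z_i$ in the cube and continuous probability weights $\omega_i(u)$ such that
$$
\sum_i\omega_i(u)\psi(z_i)=u\qquad\text{on }\ \mathcal B=\{u:\|u-v\|_1\le4K^{-3}\}.
$$

Split $[0,K^6]$ into consecutive intervals of lengths $K^6\omega_i(u)$, and let $z(t)=z_i$ on the $i$th interval. The points $y_j(u)=\int_{j-1}^jz(t)\,dt$ lie in the cube and depend continuously on $u$. The function $z$ is constant on all but at most $2K^2$ of the unit intervals. Therefore $\Psi(u)=K^{-6}\sum_j\psi(y_j(u))$ satisfies
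$$
\|\Psi(u)-u\|_1\le2K^2\cdot2K\cdot K^{-6}=4K^{-3}.
$$
By Brouwer's theorem, $u\mapsto v+u-\Psi(u)$ has a fixed point in $\mathcal B$. At this point, $\Psi(u)=v$. ∎

**Lemma B.3.** *There are sets $\mathcal C_1,\dots,\mathcal C_{K^6}\subset\{\pm1\}^N$ of size $K^2$ such that any $k$ coordinates of a uniform element of any $\mathcal C_j$ are uniform, and any two of the $K^8$ strings differ in at least $N/4$ coordinates.*

*Proof.* Take a random linear map $G:\mathbb F_2^{6\log_2K}\times\mathbb F_2^{2\log_2K}\to\mathbb F_2^N$, and let $\mathcal C_j$ be the image of $G(j,\cdot)$. Each of the at most $K$ nonempty parities on at most $k$ coordinates vanishes on the second factor with probability $K^{-2}$. Otherwise, it is unbiased on every $\mathcal C_j$. Each nonzero input has an image of weight below $N/4$ with probability at most $e^{-N/8}$. The total failure probability is at most $K^{-1}+K^8e^{-N/8}<1$. ∎

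**Lemma B.4.** *In time $2^{o(s)}$, one can construct a set $\mathcal S\subset\{v\in\mathbb R^d:R\le\|v\|\le2R\}$ of at most $K$ points, at mutual distances at least $R/2$, such that $\max_{v\in\mathcal S}\langle v,z\rangle\ge R\|z\|/B$ for all $z$.*

*Proof.* Greedily choose a maximal $1/2$-separated subset $\mathcal M$ of $\{v\in k^{-1}\mathbb Z^k:1\le\|v\|\le2\}$. This takes time $2^{O(k\log k)}$, and $|\mathcal M|\le9^k$ by comparing volumes. For a unit vector $u$, the point $3u/2$ is within distance $1$ of some $v\in\mathcal M$, so $\langle v,u\rangle\ge1/2$.

Split the $d$ coordinates into $2B$ blocks of size $k$, and place a copy of $R\mathcal M$ in each block. Some block of $z$ has norm at least $\|z\|/\sqrt{2B}$, and $2\sqrt{2B}\le B$. ∎

## C A Constraint System with Computable Marginals

**Proposition C.1.** *From the formula, one can construct in time $2^{o(s)}$ a list of constraints on $y\in\{\pm1\}^N$. Each constraint involves one to three variables, each variable occurs in at most $B$ constraints, and the following hold.*

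(a) *If the formula is unsatisfiable, every $y$ violates at least $k$ constraints.*

(b) *If it is satisfiable, there is a distribution $\mathcal D$ on satisfying assignments whose marginals on at most $k$ variables can be computed exactly, from the formula alone, in time $2^{o(s)}$.*

*Proof.* **(The ring).** Let $\mathbb F$ be a field of characteristic two and size $q\in[1000D\ell,2000D\ell]$. Fix $H\subset\mathbb F$ of size $\ell$. Let $V_r$ be the space of polynomials in $\mathbb F[X_1,\dots,X_D]$ of degree less than $r$ in each variable.

By the prime number theorem, there are distinct primes $e_1,\dots,e_D\in(9\ell,10\ell]$. Find monic irreducible polynomials $P_i(X_i)$ of these degrees by exhaustive search, and put $J=(P_1,\dots,P_D)$. The degrees are pairwise coprime, so $\mathbb F[X]/J$ is a field.

Each class modulo $J$ has a unique *reduced* representative, of degree less than $e_i$ in $X_i$. In particular, $J\cap V_{9\ell}=\{0\}$. By successive division, each $f\in J\cap V_r$ equals $\sum_iP_ig_i$ with $g_i\in V_r$.

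The hiding property comes from the following fact.

$(*)$ *If $T\subset\mathbb F^D$ and $|T|\le\ell^D$, then some $Q\in V_{20\ell}$ vanishes on $T$ and satisfies $Q\equiv1\pmod J$.*

Indeed, the reduced polynomials form a space of dimension $\prod_ie_i>|T|$, so a nonzero one vanishes on $T$. Multiply it by its reduced inverse modulo $J$.

**(The equations).** Identify the $3s$ literal occurrences with points of $H^D$. Let the permutation $\pi$ cycle the occurrences of each variable, and let $\sigma$ cycle those in each clause. Both fix unused points. Let $\chi(x)\in\{0,1\}$ be the value that makes the literal at $x$ true, with $\chi=0$ at unused points. The formula is satisfiable if and only if some $u:H^D\to\mathbb F$ satisfies
$$
u\circ\pi=u,\qquad\prod_{j=0}^2(u\circ\sigma^j-\chi\circ\sigma^j)=0.\tag{3}
$$
Given such a $u$, set a variable to true exactly when its value is $1$.

Every permutation of $H^D$ is an efficiently computable product of $2D-1$ permutations that each change one coordinate. To see this, draw an edge $z\to z'$ for each move $(h,z)\mapsto(h',z')$, where $z,z'\in H^{D-1}$. By König's theorem, this $\ell$-regular bipartite multigraph has a proper edge coloring by $H$. Change $h$ to the color of its edge, permute each color class by induction, and then change the color to $h'$.

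Factor $\pi,\sigma,\sigma^2$ in this way. Introduce an unknown polynomial for $u$ and for its composition with each partial product, identifying the one for $u\circ\pi$ with $u$. Write $u_j$ for the unknown representing $u\circ\sigma^j$.

Let $\mathsf S_{i,h}f$ be $f\bmod P_i$ with $h$ substituted for $X_i$. Let $\mathsf T_if$ be the sum of the terms of $f\bmod P_i$ whose $X_i$-degree is at least $3\ell$. With $Z_H(X)=\prod_{h\in H}(X-h)$, impose
$$
\begin{aligned}
&u''-\sum_{h\in H}\omega_h\,\mathsf S_{i,h}u'-\sum_{j=1}^DZ_H(X_j)v_j=0,\\
&\prod_{j=0}^2(u_j-\chi_j)-\sum_{j=1}^DZ_H(X_j)v_j=0,\\
&\mathsf T_if=0\quad\text{for every }i\text{ and every unknown }f.
\end{aligned}\tag{4}
$$
There is one equation of the first kind for each step $u''=u'\circ\kappa$, where $\kappa$ changes coordinate $i$. The known polynomials $\omega_h,\chi_j\in V_\ell$ interpolate $\mathbf 1[\kappa(x)_i=h]$ and $\chi\circ\sigma^j$ on $H^D$. Each equation of the first two kinds has its own unknowns $v_j$.

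Write $f$ for the tuple of unknowns and $\Phi(f)$ for any left-hand side in (4). There are $O_D(1)$ unknowns and equations, with the following properties.

(i) *$\Phi$ respects congruence modulo $J$.* Both operators kill multiples of $P_i$ and commute with multiplication by $P_j$ for $j\ne i$.

(ii) *For $f\in V_q$, the value $\Phi(f)(x)$ is determined by the values of $f$ on the star of $x$,* that is, on the $D$ axis-parallel lines through $x$. Both operators act along a single line.

(iii) *If the formula is satisfiable, (4) has a solution $f^\circ$ in $V_{3\ell}$.* Interpolate a solution of (3) and its compositions in $V_\ell$, and obtain the $v_j$ by division.

(iv) *If $\Phi(f)\in J$ for all $\Phi$, the formula is satisfiable.* By (i), we may take $f$ reduced. Then $\mathsf T_if$ is reduced and lies in $J$, so it vanishes and $f\in V_{3\ell}$. Thus every $\Phi(f)$ lies in $J\cap V_{9\ell}=\{0\}$. Restricting to $H^D$ gives (3).

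**(The tests).** A proof consists of tables $\mathbb F^D\to\mathbb F$: one for each unknown, and tables $g_1^\Phi,\dots,g_D^\Phi$ for each equation. There are two kinds of tests.

- For each table and each axis-parallel plane, check that the restriction has degree less than $90\ell$ in each variable.
- For each $x$ and $\Phi$, check that $\sum_iP_i(x_i)g_i^\Phi(x)=\Phi(f)(x)$, using (ii).

There are $O_D(\ell^D)$ tests. Each reads $O_D(\ell^2)$ entries and uses $O_D(\ell^4)$ field operations, so it has a fan-in-two Boolean circuit of size at most $\ell^5$. Each entry is read by $O_D(\ell)$ tests.

The variables $y$ are the bits of the tables and the gates of these circuits, padded to length $N$. The constraints require every gate to be correct and every circuit to accept. Each variable occurs in $O_D(\ell^6)\le B$ constraints.

**(Proof of (a)).** We use the following theorem of Viderman (2015). Let $\mathcal C$ be a linear code of relative distance at least $1/2$, and let $j\ge3$. The relative distance of a word from $\mathcal C^{\otimes j}$ is at most $C_j$ times the average relative distance of its axis-parallel hyperplane restrictions from $\mathcal C^{\otimes(j-1)}$, where $C_j$ depends only on $j$.

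Suppose $y$ violates fewer than $k$ constraints. Then its tables fail fewer than $k$ tests, so each table fails on at most an $\ell^{-5}$ fraction of the planes. Iterating the theorem for the Reed–Solomon code shows that each table is within relative distance $O_D(\ell^{-5})$ of a polynomial in $V_{90\ell}$.

For all but an $o(1)$ fraction of points $x$, the tables agree with these polynomials on the star of $x$ and pass the tests at $x$. For the polynomials, $\sum_iP_ig_i^\Phi-\Phi(f)\in V_{270\ell}$ therefore vanishes on a $1-o(1)$ fraction of $\mathbb F^D$. Since $270D\ell/q<1/2$, it is zero by the Schwartz–Zippel lemma. By (iv), the formula is satisfiable.

**(Proof of (b)).** Add to each component of $f^\circ$ an independent uniform element of $J\cap V_{23\ell}$, and call the result $f$. Then $\Phi(f)\in J\cap V_{69\ell}$. Independently for each $\Phi$, choose $g^\Phi$ uniformly among the solutions in $V_{90\ell}^D$ of $\sum_iP_ig_i=\Phi(f)$. Evaluate the gates and set the padding to $1$. All constraints hold. Let $\mathcal D$ be the resulting law.

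Any $k$ variables are known functions of the tables on a set $T_0$ of at most $k\ell^3$ points. The union $T$ of their stars has at most $\ell^{D-2}$ points. Compute $Q$ from $(*)$ by linear algebra, and write $1-Q=\sum_iP_ir_i$ with $r_i\in V_{20\ell}$.

The components of $(1-Q)f^\circ$ lie in $J\cap V_{23\ell}$, so they can be absorbed into the random mask. Thus $f=Qf^\circ+f'$, where the components of $f'$ are independent and uniform in $J\cap V_{23\ell}$. In particular, $f=f'$ on $T$.

Next write $\Phi(f)=\sum_iP_ig_i^\circ$ with $g_i^\circ\in V_{69\ell}$. Then $g_i^*=Qg_i^\circ+r_i\Phi(f)\in V_{90\ell}$ is another solution. Hence $g^\Phi=g^*+z^\Phi$, where $z^\Phi$ is uniform on $\{z\in V_{90\ell}^D:\sum_iP_iz_i=0\}$. The $z^\Phi$ are independent of $f$ and of one another. On $T_0$, property (ii) gives
$$
f=f',\qquad g^\Phi_i=r_i\,\Phi(f')+z^\Phi_i.
$$
These expressions do not involve $f^\circ$. The restrictions $f'|_T$ and $z^\Phi|_{T_0}$ are uniform on explicit linear spaces of total dimension $O_D(\ell^{D-2})$. Enumerating these spaces gives the marginal in time $2^{o(s)}$. ∎

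## D Proof of Theorem 3.1

Set $\theta=1/D$, and suppose the learner exists. We use it to decide 3SAT in time $2^{o(s)}$. The first three stages assume that the formula is satisfiable.

**(Construction of the teacher).** Apply Lemma B.2 to the distribution $\mathcal D$ of Proposition C.1. The teacher has the $K^8$ *hidden means*
$$
\alpha\,(y_j,w)\in\mathbb R^{2N},\qquad j\le K^6,\quad w\in\mathcal C_j,
$$
and the *shell means* $\mathcal S$ of Lemma B.4. The number $m=K^8+|\mathcal S|$ is known, and $B^{16k}\le m\le B^{17k}$. In particular, $N^{1-\eta}\le\log m=o(N)$.

The hidden means have norm at most $\alpha\sqrt d\le R/2$ and mutual distances at least $\alpha\sqrt N$. Hence $\delta_{\min}\ge N^{1/2-A\eta}$. All means have norm at most $2R\le\sqrt k$. By the choice of $\eta$, the teacher satisfies (1).

Up to degree $k$, the empirical moments of the hidden means equal those of $\alpha(y,w)$, where $y\sim\lambda$ and $w$ is independent and uniform on $\{\pm1\}^N$. By Proposition C.1(b), all these moments can be computed in time $2^{o(s)}$.

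**(Simulation of the oracle).** For a query $(x,t)$, put
$$
z=\frac xt,\qquad X_a=\langle z,\bar\mu_a\rangle-\frac{\|\bar\mu_a\|^2}{2t},\qquad W=\sum_ae^{X_a},\qquad W'=\sum_a\bar\mu_ae^{X_a}.
$$
Then $\log\bar p_t(x)-\log W$ is explicit, and $\nabla\log\bar p_t(x)=-z+W'/(tW)$. Let $\epsilon=m^{-2c-2}$. We approximate $W$ within $\epsilon W$ and $W'$ within $2R\epsilon W$. The shell terms are known, so only the hidden terms need attention.

*Case $\|z\|>B^5\sqrt N$.* Some shell mean has $X_a\ge R\|z\|/B-2R^2$. Every hidden mean has $X_a\le\alpha\sqrt d\|z\|\le R\|z\|/(2B)$. The hidden share of $W$ is therefore at most $m\exp(2R^2-NB^2/2)\le\epsilon$, and we drop the hidden terms.

*Case $\|z\|\le B^5\sqrt N$.* Every hidden mean has $|X_a|\le2kB^{6-A}$. Replace $e^{X_a}$ by the first $k/2$ terms of its Taylor series. The relative error is at most
$$
e^{2|X_a|}\big(2e|X_a|/k\big)^{k/2}\le B^{(7-A)k/2}\le m^{-(A-7)/34}\le\epsilon.
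$$
The new summands of $W$ and $W'$ are polynomials of degree at most $k$ in $\bar\mu_a$, so the known moments determine their sums.

In both cases, the log-density and score are obtained within $m^{-2c-1}$. After adding the Gaussian noise of size $m^{-c}$, the answer is within total variation distance $m^{-c-1}$ of the true one.

To simulate a sample, let $\rho=k/(2R)=B\sqrt N/2$. For $t=1$,
$$
|X_a|\le2k\qquad\text{for all }a\text{ and all }\|x\|\le\rho.\tag{5}
$$
By Gaussian concentration, $\bar p$ has mass at most $e^{-N}$ outside this ball. Draw $x\sim\mathcal N(0,\mathbf I)$ and reject it if $\|x\|>\rho$. Otherwise, accept it with probability $e^{-2k}\widehat W/(2m)$, where $\widehat W$ is our approximation of $W$. Since $\bar p=\varphi W/m$, at most $Ne^{O(k)}$ trials give a sample within total variation distance $O(\epsilon)$ of $\bar p$.

Coupling the calls one at a time, the whole interaction is simulated within total variation distance $O(1/m)$. Gaussian variables and elementary functions are computed to the required number of digits, with negligible further error. Since $(\log m)^{1+\theta}=o(\ell^D)$, the total time is $2^{o(s)}$.

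**(Decoding the student).** For a constraint $C$, let ${\rm bad}(C)$ be the set of sign patterns on its variables that violate it. Define
$$
F_0(y)=\sum_C\ \sum_{\varsigma\in{\rm bad}(C)}\ \prod_{j\in C}(1+\varsigma_jy_j)^2,\qquad F(\mu)=F_0\Big(\Big(\frac{\sin\mu_j}{\sin\alpha}\Big)_{j\le N}\Big).
$$
The polynomial $F_0$ is nonnegative and vanishes on satisfying assignments. For every real $y$, it is at least the number of constraints violated by the signs of $y$.

Each product in $F$ is a trigonometric polynomial in at most three coordinates. Its frequencies satisfy $\|\omega\|^2\le12$, and its coefficients have absolute sum at most $(3/\alpha)^6$. Multiply the coefficient of each $e^{i\langle\omega,x\rangle}$ by $e^{\|\omega\|^2/2}$, and call the resulting function $\widetilde F$. Each coordinate occurs in at most $B$ constraints, so
$$
\mathbb E\widetilde F(\mu+Z)=F(\mu),\qquad\|\nabla\widetilde F\|\le\Lambda,\qquad0\le F\le\Lambda\sqrt N,
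$$
where $\Lambda=C_1\sqrt NB\alpha^{-6}$ and $C_1$ is an absolute constant. By the choice of $\eta$,
$$
k^2/\Lambda^2=C_1^{-2}NB^{-12A-4}\ge1000\,\Gamma.\tag{6}
$$

For $y\in[-1,1]$, we have $0\le1\pm\sin(\alpha y)/\sin\alpha\le2(1\pm y)$. Thus $F(\alpha(y_j,w))\le64F_0(y_j)$. Since $F_0$ has degree at most $6$, its average over the $y_j$ is $\mathbb E_\lambda F_0=O(NB/K)$. The shell has weight at most $K^{-7}$. Therefore,
$$
\frac1m\sum_aF(\bar\mu_a)\le B^{-k}.\tag{7}
$$

We claim that **every student satisfying (2) has a mean with $F(\mu_i)<k/2$.** Suppose instead that $F(\mu_i)\ge k/2$ for all $i$. We show that all three conditions fail.

*Total variation.* Consider the event $\{\widetilde F>k/4\}$. By Gaussian concentration and (6), it has probability at least $1-e^{-7\Gamma}$ under each student component. It has probability at most $e^{-7\Gamma}$ under each teacher component with $F(\bar\mu_a)\le k/8$. By (7), the other teacher components have total weight at most $B^{-k}\le e^{-7\Gamma}$. Hence ${\rm TV}(p,\bar p)\ge1-3e^{-7\Gamma}>1-e^{-\Gamma}$.

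*Forward divergence.* Apply Lemma B.1 with $h=\widetilde F$, the teacher in the role of $p$, and the student in the role of $p'$. With (7), this gives $k/2-1\le\Lambda\sqrt{\mathcal L_{\rm for}}$. By (6), $\mathcal L_{\rm for}>\Gamma$.

*Reverse divergence.* On the ball $\|x\|\le\rho$, (5) gives $\bar r_a(x)\le e^{4k}/m$. By (7), it follows that $\sum_a\bar r_a(x)F(\bar\mu_a)\le1$ there.

To control the student's mass outside the ball, take $h(x)=(\|x\|-\rho/2)_+$. Since $\rho/2\ge2R+\sqrt d$, we have $\mathbb Eh(\bar\mu_a+Z)\le\mathbb E(\|Z\|-\sqrt d)_+\le1$. Lemma B.1 with $p'=\bar p$ and Markov's inequality give
$$
\mathbb P_p(\|x\|>\rho)\le\frac{1+\sqrt{\mathcal L_{\rm rev}}}{\sqrt N}.
$$
A second application of Lemma B.1, now with $h=\widetilde F$, yields
$$
\frac k2\le\mathbb E_p\widetilde F\le\Lambda\sqrt{\mathcal L_{\rm rev}}+1+\Lambda\sqrt N\,\mathbb P_p(\|x\|>\rho)\le2\Lambda\sqrt{\mathcal L_{\rm rev}}+\Lambda+1.
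$$
By (6), $\mathcal L_{\rm rev}\ge k^2/(64\Lambda^2)>\Gamma$. This proves the claim.

**(The decision algorithm).** Given any formula, run the learner with the simulated oracle. Reject if a computation is undefined or exceeds its time bound. Otherwise, evaluate $F$ within additive error $1$ at every returned mean, and accept if some value is below $3k/4$.

If the formula is satisfiable, the algorithm accepts with probability at least $1/2-O(1/m)$. If it is unsatisfiable, Proposition C.1(a) gives $F\ge k$ everywhere, so it never accepts. A constant number of repetitions decides 3SAT in time $2^{o(s)}$, contradicting rETH. ∎

### D.1 Proof of Corollary 3.2

The gradient formula of Tyurin (2026), in its form before Stein's identity is applied, reads
$$
\nabla_{\mu_i}\mathcal L_{\rm rev}=\frac1n\mathbb E\Big[2\big(m_\mu(x)-\bar m(x)\big)+Z\big(\|\mu_i-\bar m(x)\|^2-\|\mu_i-m_\mu(x)\|^2\big)\Big],
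$$
where $x=\mu_i+Z$ and $m_\mu(x)=x+\nabla\log p(x)$. While the means have norm at most $m^c$, the integrand and its derivatives in $\mu$ and $\bar m$ are bounded by $m^{O(c)}(1+\|Z\|)^2$.

Hence, for some $c'=O(c)$, a Monte Carlo average with an $m^{-c'}$-oracle estimates the gradient within $m^{-3c}$, except with probability $m^{-2c}$. Over all iterations, this takes at most $m^{c'}$ calls. After adding $m^{-c}\xi^j$, each simulated step can be coupled with the true step, except with probability $2m^{-2c}$. The trajectories thus agree with probability at least $1-2m^{-c}$.

Finite precision only adds to the gradient error and to the error in the final evaluation of $F$. If GD succeeded with probability $2/3$ on all large teachers satisfying (1), the decision algorithm above, with $c'$ in place of $c$, would contradict rETH. ∎
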